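# A Short Proof of the Sample Complexity Gain from Known Invariances

Claude

*Autonomous unpublished manuscript*

## Abstract

Brown, Cioba and Bogunovic bounded the cost of Bayesian optimisation on the sphere when the objective is invariant under a known finite group $G$. Their main theorem says that symmetrising the kernel divides the rate of the maximum information gain by $|G|$, and it derives a sample complexity bound from this. We prove the theorem by a covering argument. Invariant spherical harmonics are never counted, eigenfunctions need not be bounded, and no spectral assumption on $G$ is required. The information gain bound comes out with no logarithmic factor and with a constant independent of $G$. The same covering yields a lower bound with the matching power of $|G|$, which closes the gap left in their paper.

## 1 Introduction

Bayesian optimisation (BO) is used when each evaluation of an objective is expensive. Many such objectives have symmetries, so that one measurement describes a whole orbit. Brown, Cioba and Bogunovic [1] quantified the saving for a finite group $G$ acting on $\mathbb S^{d-1}$. For a kernel whose eigenvalues decay with exponent $\beta$, they bound the maximum information gain of the symmetrised kernel by $\tilde{\mathcal O}(T^{(d-1)/\beta}/|G|)$.

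We show that the factor $1/|G|$ can be read off from a small ball and its images. Most small balls have $|G|$ disjoint images, and this has two consequences. First, $|G|$ times fewer balls are needed to cover the sphere up to symmetry. Second, an invariant function has equal Sobolev energy on all the images, so each ball carries at most a fraction $1/|G|$ of the total. The remaining balls lie close to finitely many hyperplanes. That region is so thin that we can afford to cover it more finely and ignore the symmetry there.

### 1.1 Related work

**Invariant kernels.** Group averaging of kernels is studied in [2], and its benefit in regression is quantified in [3, 4]. The proof in [1] estimates the proportion of invariant spherical harmonics in each degree, using asymptotics from [3]. That step requires an assumption on the eigenvalue multiplicities of the group elements, and a separate case when $-I\in G$.

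**Information gain.** Regret bounds through information gain originate in [5]. The harmonic count in [1] is fed into the truncation bound of [6], which assumes uniformly bounded eigenfunctions. This assumption matters for the dependence on $G$. If $G$ fixes a point $x$, as every group of coordinate permutations does, symmetrisation leaves the tail of the Mercer series at $x$ unchanged. Counting harmonics therefore cannot reduce that tail uniformly by $1/|G|$.

In the absence of a group, Janz, Akhavan and Tsybakov [7] removed both the eigenfunction assumption and the logarithms, by integrating a bound on the effective dimension. We use their device and reprove it in the few lines needed.

**Local approximation.** Approximating Sobolev functions on cells of unequal size goes back to Birman and Solomyak [8]. Our Lemma 1 is a form of the Bramble–Hilbert lemma [9]. Local approximation is applied to information gain in [10].

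**Quotient spaces.** The gain from invariance in regression is expressed through the volume of the quotient in [4]. Dorn, Chen and Xie [11] study bandits on quotients by *free* actions. They observe that lifting a function multiplies its squared Sobolev norm by $|G|$, and they give volume-dependent lower bounds on cumulative regret. We use a local version of this observation, which is still available when the action is not free.

**Regret bounds.** Our passage from information gain to simple regret follows [12]. Our lower bound uses bump functions as in [13], symmetrised as in [1], and the change of measure from [14].

### 1.2 Contributions

- We give a short proof of [1, Theorem 1] for every finite $G\le O(d)$ and every $d\ge2$. Its only analytic inputs are textbook facts about Sobolev spaces, none of which involves a group.
- We make the dependence on $G$ explicit. The constants do not depend on $G$, and the bounds hold once $T$ exceeds a fixed power of $|G|$.
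- As a by-product, we sharpen the lower bound [1, Theorem 2] to match the upper bound in $|G|$.

## 2 Problem statement

Let $\mathcal X=\mathbb S^{d-1}$ with $d\ge2$. Write $m=d-1$ for its dimension and $\omega$ for its uniform probability measure. Let $G\le O(d)$ be finite.

Let $k$ be a continuous positive semidefinite kernel with $k(\sigma x,\sigma y)=k(x,y)$ for all $\sigma\in O(d)$. Denote its reproducing kernel Hilbert space (RKHS) by $\mathcal H_k$, and put $\kappa=\max_x k(x,x)$. The symmetrised kernel is

$$k_G(x,y)=\frac1{|G|}\sum_{\sigma\in G}k(\sigma x,y).$$

The following standard fact also appears in [1]. It is proved in Appendix A.1.

**Proposition 1 (The invariant RKHS).** *The space $\mathcal H_{k_G}$ consists of the $G$-invariant functions in $\mathcal H_k$, with the same norm $\|\cdot\|$. Moreover $k_G(x,x)\le\kappa$.*

The learner knows $k$ and $G$, and wishes to maximise an unknown $f\in\mathcal H_{k_G}$ with $\|f\|<B$. A query $x_t$ returns $y_t=f(x_t)+\eta_t$. The $\eta_t$ are independent and $R$-sub-Gaussian, meaning that $\mathbb E e^{u\eta_t}\le e^{u^2R^2/2}$ for all real $u$. After $T$ queries the learner reports a point $\hat x$, whose *simple regret* is $r_T=\max f-f(\hat x)$.

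## 3 Sample complexity bounds with invariant kernels

### 3.1 Bayesian optimisation with the symmetrised kernel

Fix a regulariser $\lambda>0$. Given $x_1,\dots,x_t$, put $K_t=[k_G(x_i,x_j)]_{i,j\le t}$, $\mathbf k_t(x)=[k_G(x_i,x)]_{i\le t}$ and $\mathbf y_t=[y_i]_{i\le t}$. The posterior mean and variance are

$$\hat f_t(x)=\mathbf k_t(x)^\top(K_t+\lambda I)^{-1}\mathbf y_t,\qquad v_t(x)=k_G(x,x)-\mathbf k_t(x)^\top(K_t+\lambda I)^{-1}\mathbf k_t(x).$$

The *maximum variance reduction* algorithm (MVR) [12] takes $x_t$ to be a maximiser of $v_{t-1}$, breaking ties by a fixed rule. It reports a maximiser of $\hat f_T$. The *maximum information gain* is

$$\gamma_T^G=\max_{x_1,\dots,x_T\in\mathcal X}\tfrac12\log\det(I+K_T/\lambda).$$

### 3.2 Upper bounds on sample complexity

The integral operator of $k$ acts on the spherical harmonics of degree $\ell$ as a scalar $\mu_\ell\ge0$.

**Assumption 1 (Polynomial eigendecay).** *$\mu_\ell=\mathcal O(\ell^{-\beta})$ for some $\beta>m$.*

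We write $\beta=2\nu+m$. The exponent $\beta$ is called $\beta_p^*$ in [1]. Matérn kernels of smoothness $\nu$ satisfy the assumption with this $\beta$, whether they are intrinsic [15] or restricted from $\mathbb R^d$ [16]. The degenerate range $\beta\le m$ is treated at the end of Appendix A.2.3.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $d,k,\beta,\lambda$, and **never on $G$**. Set

$$a=3+\frac m{2\nu},\qquad p=\frac{\beta(a\beta+1)}m.$$

**Theorem 1 (Upper bound).** *Let Assumption 1 hold, and let $G\le O(d)$ be any finite group. For all $T\ge|G|^p$,*

$$\gamma_T^G\le\frac C{|G|}\,T^{\frac{d-1}\beta},\tag{1}$$

*and MVR with kernel $k_G$ satisfies*

$$\mathbb E[r_T]\le C\big(B+R\sqrt{\log 2T}\big)\,|G|^{-1/2}\,T^{-\nu/\beta}.\tag{2}$$

*Consequently there is a constant $A=A(d,k,\beta,\lambda,B,R)$ such that, for $0<\epsilon\le1$, we have $\mathbb E[r_T]<\epsilon$ whenever*

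$$T\ge\max\left\{|G|^p,\ A\left(\frac{\log(e/\epsilon)}{|G|\,\epsilon^2}\right)^{\frac\beta{\beta-d+1}}\right\}.\tag{3}$$

*For the Matérn kernel, as $\epsilon\to0$, the number of samples needed is therefore*

$$\tilde{\mathcal O}\Big(|G|^{-\frac{2\nu+d-1}{2\nu}}\,\epsilon^{-\frac{2\nu+d-1}\nu}\Big).$$

*Proof.* See Appendix A.2. ∎

This contains all three conclusions of [1, Theorem 1]. The proof there also needs $T$ to be large in terms of $G$, and some such condition is unavoidable. Indeed, $k_G-\mu_0$ is positive semidefinite, so $\gamma_T^G\ge\frac12\log(1+T\mu_0/\lambda)$ for every group. When $\mu_0>0$, inequality (1) thus forces $T\ge c|G|^{\beta/m}$.

### 3.3 Lower bounds on sample complexity

Here we also allow $\mathcal X$ to be the unit cube, centred at the origin so that its isometries lie in $O(d)$. In that case $m=d$.

**Theorem 2 (Lower bound).** *Let $\mathcal X$ be the sphere or the cube, and let $G$ be a finite group of its isometries. Let $k$ be the Matérn-$\nu$ kernel of $\mathbb R^d$ restricted to $\mathcal X$, and let the noise be $\mathcal N(0,R^2)$. Suppose that $0<\delta\le1/3$ and $0<\epsilon/B\le c|G|^{-2\nu-1/2}$. If an algorithm achieves $r_T<\epsilon$ with probability at least $1-\delta$ for every $f\in\mathcal H_{k_G}$ with $\|f\|<B$, then*

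$$T\ge c\,|G|^{-\frac{2\nu+m}{2\nu}}\,\epsilon^{-\frac{2\nu+m}\nu}\,R^2B^{\frac m\nu}\log\frac1\delta.$$

*Proof.* See Appendix A.3. ∎

The powers of $|G|$ and $\epsilon$ agree with Theorem 1. The lower bound in [1] has the smaller factor $|G|^{-(\nu+m)/\nu}$. The loss there comes from bounding the norm of a sum of $|G|$ disjoint bumps by $|G|$ times the norm of one bump, when a factor of order $\sqrt{|G|}$ suffices.

## 4 Limitations

The exponent $p$ was chosen to keep the proof short, and we do not claim that it is optimal. Theorem 1 does not describe the gain when the group is very large compared with the budget. The upper and lower bounds differ by logarithmic factors, and we have not tuned $\lambda$ to match their dependence on $B$ and $R$.

## 5 Conclusion

A finite symmetry divides two quantities by $|G|$: the number of balls that must be examined, and the energy that each ball can hold. These are the two terms in the bound on information gain. Applied to bump functions, the same two facts show that the resulting power of $|G|$ in the sample complexity is optimal for Matérn kernels.

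## References

[1] T. Brown, A. Cioba, I. Bogunovic. Sample-efficient Bayesian optimisation using known invariances. *NeurIPS*, 2024. arXiv:2410.16972.

[2] B. Haasdonk, H. Burkhardt. Invariant kernel functions for pattern analysis and machine learning. *Machine Learning* 68, 2007.

[3] A. Bietti, L. Venturi, J. Bruna. On the sample complexity of learning under geometric stability. *NeurIPS*, 2021.

[4] B. Tahmasebi, S. Jegelka. The exact sample complexity gain from invariances for kernel regression. *NeurIPS*, 2023.

[5] N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.

[6] S. Vakili, K. Khezeli, V. Picheny. On information gain and regret bounds in Gaussian process bandits. *AISTATS*, 2021.

[7] D. Janz, A. Akhavan, A. B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.

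[8] M. Sh. Birman, M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sbornik* 2, 1967.

[9] T. Dupont, R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34, 1980.

[10] D. Maran, C. Szepesvári. Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967, 2026.

[11] Y. Dorn, C. Chen, N. Xie. Manifold-aware information gain and lower bounds for Gaussian-process bandits on Riemannian quotient spaces. arXiv:2605.13524, 2026.

[12] S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia, D. Shiu. Optimal order simple regret for Gaussian process bandits. *NeurIPS*, 2021.

[13] J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.

[14] X. Cai, J. Scarlett. On lower bounds for standard and robust Gaussian process bandit optimization. *ICML*, 2021.

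[15] V. Borovitskiy, A. Terenin, P. Mostowsky, M. P. Deisenroth. Matérn Gaussian processes on Riemannian manifolds. *NeurIPS*, 2020.

[16] F. J. Narcowich, X. Sun, J. D. Ward. Approximation power of RBFs and their associated SBFs: a connection. *Adv. Comput. Math.* 27, 2007.

[17] J.-L. Lions, E. Magenes. *Non-Homogeneous Boundary Value Problems and Applications*, Vol. I. Springer, 1972.

[18] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

## A Proofs

We write $g=|G|$ and $k_x=k_G(x,\cdot)$. The open ball in $\mathbb R^d$ with centre $z$ and radius $r$ is $U(z,r)$.

### A.1 Proof of Proposition 1 (the invariant RKHS)

The map $f\mapsto f\circ\sigma$ sends $k(x,\cdot)$ to $k(\sigma^{-1}x,\cdot)$. It preserves inner products between these functions, so it is unitary on $\mathcal H_k$. The average of a finite group of unitaries is the orthogonal projection onto their common fixed vectors, which here are the invariant functions. This projection sends $k(x,\cdot)$ to $k_x$. Hence $k_x$ is invariant, $\langle f,k_x\rangle=f(x)$ for every invariant $f$, and $k_G(x,x)=\|k_x\|^2\le k(x,x)$. ∎

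### A.2 Proof of Theorem 1: upper bound on sample complexity

#### A.2.1 Sobolev functions on a ball

Put $s=\nu+d/2=q+\theta$, where $q$ is an integer and $0\le\theta<1$. The space $H^s=H^s(\mathbb R^d)$ has the $O(d)$-invariant norm $\|F\|_{H^s}^2=\int(1+|\xi|^2)^s|\hat F(\xi)|^2d\xi$. Let $D^jF$ be the tensor of $j$th derivatives, with its Euclidean norm. The *energy* of $F$ on an open set $U$ is the usual squared seminorm

$$\mathcal E_U(F)=\int_U|D^qF|^2\quad(\theta=0),\qquad \mathcal E_U(F)=\iint_{U\times U}\frac{|D^qF(x)-D^qF(y)|^2}{|x-y|^{d+2\theta}}\,dx\,dy\quad(\theta>0).$$

Clearly $\mathcal E_{\sigma U}(F)=\mathcal E_U(F\circ\sigma)$ for $\sigma\in O(d)$. For disjoint sets $U_i$, positivity of the integrand and Plancherel's theorem give

$$\sum_i\mathcal E_{U_i}(F)\le\mathcal E_{\mathbb R^d}(F)\le C\|F\|_{H^s}^2.\tag{4}$$

Besides the Poincaré inequality, we use two classical theorems [17, Chapter 1].

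- **Embedding theorem.** Since $s>d/2$, on the unit ball $U$ we have $\sup_U|F|^2\le C\big(\sum_{j\le q}\int_U|D^jF|^2+\mathcal E_U(F)\big)$. Also $|F(x)-F(y)|\le C\|F\|_{H^s}|x-y|^b$, where $b=\min(\nu,1)/2$.
- **Trace theorem.** The restriction map $H^s\to H^{s-1/2}(\mathbb S^{d-1})$ has a bounded linear right inverse.

The squared norm of $H^{s-1/2}(\mathbb S^{d-1})$ is $\sum_\ell(1+\ell)^{2s-1}\|f_\ell\|_{L^2}^2$, where $f_\ell$ is the component of $f$ of degree $\ell$. Since $2s-1=\beta$, Assumption 1 bounds this by $C\sum_{\mu_\ell>0}\|f_\ell\|_{L^2}^2/\mu_\ell=C\|f\|^2$ for $f\in\mathcal H_k$. Applying the right inverse and then averaging over $G$, we obtain a linear map $J:\mathcal H_{k_G}\to H^s$ such that

$$Jf\text{ is }G\text{-invariant},\qquad Jf|_{\mathcal X}=f,\qquad\|Jf\|_{H^s}\le C\|f\|.\tag{5}$$

**Lemma 1 (Bramble–Hilbert).** *Let $U$ be a ball of radius $r$ and let $F\in H^s$. If $\int_U\partial^\alpha F=0$ for all $|\alpha|\le q$, then $\sup_U|F|^2\le Cr^{2\nu}\mathcal E_U(F)$.*

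*Proof.* Rescaling $U$ to the unit ball multiplies the energy by $r^{2s-d}=r^{2\nu}$, so we may assume $r=1$. Then $\int_U|D^qF|^2\le C\mathcal E_U(F)$. This is trivial if $\theta=0$. If $\theta>0$, it follows from $|x-y|\le2$ and the identity

$$\iint_{U\times U}|u(x)-u(y)|^2\,dx\,dy=2\operatorname{vol}(U)\int_U|u|^2,$$

valid for $u$ of mean zero. The Poincaré inequality gives $\int_U|D^jF|^2\le C\int_U|D^{j+1}F|^2$ for each $j<q$. Now apply the embedding theorem. ∎

#### A.2.2 Covering the sphere up to symmetry

We use two elementary properties of $\omega$.

- A ball of radius $r\le1$ centred on $\mathcal X$ has measure between $cr^m$ and $Cr^m$.
- For any $r>0$, the points within distance $r$ of a hyperplane through the origin have measure at most $Cr$.

Fix $0<h\le1$. Call $x\in\mathcal X$ *free* if $|\sigma x-x|\ge2h$ for all $\sigma\in G\setminus\{I\}$. The $g$ images of $U(x,h)$ are then disjoint.

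**Lemma 2 (Free and non-free points).**

1. *There are $N\le Ch^{-m}/g$ free points $z_1,\dots,z_N$ such that the $gN$ points $\sigma z_i$ are at mutual distance at least $h$, and the balls $U(\sigma z_i,h)$ cover all free points.*
2. *The points within distance $h$ of a non-free point have measure at most $Cg^2h$.*

*Proof.* For part 1, take a maximal list of free points with the stated separation. The balls $U(\sigma z_i,h/2)$ are disjoint, so $gN\le Ch^{-m}$. An uncovered free point could be added to the list, so there is none.

For part 2, suppose that $|\sigma x-x|<2h$ with $\sigma\ne I$. Then $|\sigma^jx-x|\le2jh$, so the average $\frac1g\sum_{j=0}^{g-1}\sigma^jx$ lies within $gh$ of $x$. This average is fixed by $\sigma$, because $\sigma^g=I$. The fixed vectors of $\sigma$ lie in a hyperplane through the origin. Hence the set in question lies within distance $2gh$ of a union of $g-1$ such hyperplanes. ∎

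The next lemma is the heart of the proof.

**Lemma 3 (Approximation of invariant functions).** *If $0<h\le g^{-a}$, there is a subspace $V\subset\mathcal H_{k_G}$ such that*

$$\dim V\le\frac{Ch^{-m}}g\qquad\text{and}\qquad\sup_{\mathcal X}|f|^2\le\frac{Ch^{2\nu}}g\,\|f\|^2\quad\text{for all }f\perp V.$$

*Proof.* Take $z_1,\dots,z_N$ from Lemma 2. Put $\rho=hg^{-1/(2\nu)}$, and take a maximal set $z'_1,\dots,z'_{N'}$ of non-free points at mutual distance at least $\rho$. The balls $U(z'_j,\rho)$ cover the non-free points. The balls $U(z'_j,\rho/2)$ are disjoint, so Lemma 2(2) gives

$$N'\le Cg^2h\rho^{-m}=C\,(g^ah)\,\frac{h^{-m}}g\le\frac{Ch^{-m}}g.$$

Consider the functionals $f\mapsto\int_U\partial^\alpha Jf$, where $|\alpha|\le q$ and $U$ is one of the balls $U(z_i,h)$ or $U(z'_j,\rho)$. They are bounded, by (5). Let $V$ be the span of their Riesz representers. Then $\dim V\le C(N+N')\le Ch^{-m}/g$.

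Let $f\perp V$ and $F=Jf$, so that Lemma 1 applies to $F$ on each chosen ball.

- If $U=U(z_i,h)$, the $g$ images of $U$ are disjoint and carry equal energy. By (4) and (5), $\mathcal E_U(F)\le C\|f\|^2/g$. Hence $\sup_U|F|^2\le Ch^{2\nu}\|f\|^2/g$.
- If $U=U(z'_j,\rho)$, we use only $\mathcal E_U(F)\le C\|f\|^2$. Hence $\sup_U|F|^2\le C\rho^{2\nu}\|f\|^2=Ch^{2\nu}\|f\|^2/g$.

The images of the chosen balls cover $\mathcal X$, and $F$ is invariant, so the bound holds on all of $\mathcal X$. ∎

#### A.2.3 Information gain for the symmetrised kernel

This step follows [7]. Fix any $x_1,\dots,x_T$, and consider the operator

$$\Sigma=\frac1{\lambda T}\sum_{t=1}^Tk_{x_t}\otimes k_{x_t}$$

on $\mathcal H_{k_G}$. Its nonzero eigenvalues are those of $K_T/(\lambda T)$. Applying $\log(1+Tu)=\int_0^T\frac u{1+\tau u}\,d\tau$ to each of them gives

$$\log\det(I+K_T/\lambda)=\int_0^T\operatorname{tr}M_\tau\,d\tau,\qquad M_\tau=\Sigma(I+\tau\Sigma)^{-1}.$$

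Let $V$ be a finite-dimensional subspace, and let $Q$ be the orthogonal projection onto $V^\perp$. Split the trace, using $M_\tau\preceq\tau^{-1}I$ on $V$ and $M_\tau\preceq\Sigma$ on $V^\perp$. This yields

$$\operatorname{tr}M_\tau\le\frac{\dim V}\tau+\frac1\lambda\sup_x\|Qk_x\|^2.\tag{6}$$

By the reproducing property, $\|Qk_x\|=\sup\{|f(x)|:f\perp V,\ \|f\|\le1\}$.

For $\tau\ge g^{a\beta}$, take $V$ from Lemma 3 with $h=\tau^{-1/\beta}$. Since $\beta=2\nu+m$, both terms of (6) are at most $C\tau^{m/\beta-1}/g$. For smaller $\tau$, take $V=\{0\}$, which gives $\operatorname{tr}M_\tau\le\kappa/\lambda$. Integrating, we find that for every $T\ge1$,

$$\gamma_T^G\le C\Big(\frac{T^{m/\beta}}g+g^{a\beta}\Big).$$

When $T\ge g^p$ the second term is at most the first. This proves (1).

*Remark.* The hypotheses of [1] formally allow $\beta\le m$. The sample complexity exponents are then undefined or have the wrong sign, and (1) holds for large $T$ by continuity alone. To see this, let $V$ be spanned by the $k_z$ for $z$ in a fine finite net. The last term of (6) is then as small as we please, so $\gamma_T^G=o(T)$.

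#### A.2.4 From information gain to simple regret

This is the argument of [12], included for completeness. The group plays no further role. Let $T\ge g^p$ and $v=\max_xv_T(x)$.

Posterior variances decrease with $t$, so the queries of MVR satisfy $v_{t-1}(x_t)\ge v$. Expanding the determinant by Schur complements gives

$$2\gamma_T^G\ge\sum_{t=1}^T\log\Big(1+\frac{v_{t-1}(x_t)}\lambda\Big)\ge T\log\Big(1+\frac v\lambda\Big)\ge\frac{Tv}{\lambda+\kappa}.$$

By (1), therefore, $v\le Cg^{-1}T^{-2\nu/\beta}$.

The queries do not depend on the observations, so $w(x)=(K_T+\lambda I)^{-1}\mathbf k_T(x)$ is deterministic. Put $e_x=k_x-\sum_tw_t(x)k_{x_t}$. Direct expansion gives

$$f(x)-\hat f_T(x)=\langle f,e_x\rangle-w(x)^\top\eta,\qquad v_T(x)=\|e_x\|^2+\lambda|w(x)|^2.$$

Thus $|\langle f,e_x\rangle|\le B\sqrt v$, and $w(x)^\top\eta$ is $R\sqrt{v/\lambda}$-sub-Gaussian.

To make the noise bound uniform, apply (5) and the embedding theorem to each $k_{x_t}$. This gives $|w(x)-w(y)|\le C\sqrt T|x-y|^b$. Take a $T^{-2/b}$-net of $\mathcal X$ with at most $CT^{2m/b}$ points. By the sub-Gaussian maximal inequality, the maximum of $|w(x)^\top\eta|$ over the net has expectation at most $CR\sqrt{v\log2T}$. Passing from the net to $\mathcal X$ adds at most $CT^{-3/2}\,\mathbb E|\eta|\le CR/T$. Since $\hat x$ maximises $\hat f_T$,

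$$\mathbb E[r_T]\le2\,\mathbb E\sup_{\mathcal X}|f-\hat f_T|\le C\big(B+R\sqrt{\log2T}\big)\sqrt v+\frac{CR}T.$$

As $T\ge g$ and $\nu/\beta<1/2$, we have $1/T\le g^{-1/2}T^{-\nu/\beta}$. This proves (2).

Finally, put $L=\log(e/\epsilon)$ and suppose that $T=u\,(L/(g\epsilon^2))^{\beta/(2\nu)}$ with $u\ge1$. Then $\log2T\le CL\log2u$, and (2) gives

$$\mathbb E[r_T]\le C(B+R)\,\epsilon\,u^{-\nu/\beta}\sqrt{\log2u}.$$

If $A$ is large enough, this is less than $\epsilon$ for all $u\ge A$. Since $2\nu=\beta-d+1$, we obtain (3). The Matérn case is the substitution $\beta=2\nu+d-1$. ∎

### A.3 Proof of Theorem 2: lower bound on sample complexity

The two properties of $\omega$ in Appendix A.2.2 also hold for the uniform measure on the cube, so Lemma 2 applies to both domains. The RKHS of the Matérn kernel on $\mathbb R^d$ is $H^s$ with an equivalent norm, where $s=\nu+d/2$. Restriction to $\mathcal X$ does not increase the RKHS norm. For both facts see [18, Chapter 10].

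#### A.3.1 Invariant bump functions

Put $h=(C_1\epsilon\sqrt g/B)^{1/\nu}$, where the constant $C_1$ is chosen below. Given $C_1$, we make $g^2h$ as small as we wish by decreasing the constant in the hypothesis on $\epsilon/B$. By Lemma 2(2), the free points then have measure at least $1/2$. They are covered by the $gN$ balls of Lemma 2(1), so

$$N\ge\frac{ch^{-m}}g\ge2.\tag{7}$$

Fix a smooth radial function $\varphi$ with compact support in $U(0,1/2)$ and $0\le\varphi\le\varphi(0)=1$. Define

$$F_i(x)=2\epsilon\sum_{\sigma\in G}\varphi\Big(\frac{x-\sigma z_i}h\Big),\qquad f_i=F_i|_{\mathcal X},\qquad 1\le i\le N.$$

All $gN$ bumps have disjoint supports. Each $f_i$ is invariant and has maximum $2\epsilon$.

For the integers $j=0$ and $j=n:=\lceil s\rceil$, disjointness and scaling give $\|F_i\|_{H^j}^2\le C\epsilon^2gh^{d-2j}$. Hölder's inequality on the Fourier side now yields

$$\|f_i\|^2\le C\|F_i\|_{H^s}^2\le C\|F_i\|_{H^0}^{2(1-s/n)}\|F_i\|_{H^n}^{2s/n}\le C\epsilon^2gh^{-2\nu}=\frac{CB^2}{C_1^2}.$$

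Choose $C_1$ so that $\|f_i\|\le B/4$. Then $f_1$ and the functions $f_1+2f_j$, for $2\le j\le N$, are all admissible objectives.

#### A.3.2 Telling the objectives apart

Let $P_1$ be the law of the interaction under $f_1$, and let $P_j$ be its law under $f_1+2f_j$. Consider the event that $f_1(\hat x)>0$. Under $f_1$, regret below $\epsilon$ requires this event. Under $f_1+2f_j$, the event forces regret at least $2\epsilon$. Its probability is therefore at least $1-\delta$ under $P_1$ and at most $\delta$ under $P_j$.

Let $T_j$ count the queries at which $f_j>0$. The two objectives differ only at such points, and by at most $4\epsilon$. The chain rule and the data processing inequality for relative entropy give

$$\frac{8\epsilon^2}{R^2}\,\mathbb E_{P_1}[T_j]\ge\mathrm{KL}(P_1\,\|\,P_j)\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac16\log\frac1\delta.$$

The supports are disjoint, so $\sum_jT_j\le T$. Summing over $j\ge2$ and using (7),

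$$T\ge\frac{(N-1)R^2}{48\,\epsilon^2}\log\frac1\delta\ge\frac cg\Big(\frac B{\epsilon\sqrt g}\Big)^{m/\nu}\frac{R^2}{\epsilon^2}\log\frac1\delta.$$

This is the stated bound. ∎
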